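# Optimal approximation of the known-group estimator in functional partially linear regression with latent groups

Claude

*Autonomous unpublished manuscript*

**Summary:** We study functional partially linear regression with $N$ families, $T$ observations per family, family fixed effects and latent groups of functional coefficients. Wang, Sun and Wang showed that, under $2r$ moments, a K-means estimator is within roughly $T^{1-r}$ of the oracle estimator that knows the groups. We determine how close any estimator can come. We assume independent and identically distributed covariates and errors with four moments, polynomially decaying eigenvalues and coefficients, and a fixed number of distinct groups with nonvanishing proportions. We construct an estimator whose distance from the oracle is at most the oracle's own convergence rate multiplied by $e^{-JT/2}$, for every $J$ below a Chernoff information $I_*$. The estimator knows neither the number of groups nor the distribution of the data, and the bound holds as $T\to\infty$ with no restriction on $N$. If the errors have a positive conditional density and $\liminf T^{-1}\log N>I_*$, no estimator achieves an exponent larger than $I_*/2$. If $\limsup T^{-1}\log N<I_*$, the oracle can be reproduced exactly.

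**Key words:** Chernoff information; Fixed effects; Functional data analysis; Latent structure; Misclassification; Oracle property.

## 1. Introduction

Many experiments record a curve for each subject together with a scalar outcome. Functional linear regression relates the two, usually after reducing the curves by functional principal component analysis (FPCA). Hall and Horowitz (2007) found the minimax rate for the functional coefficient, and Shin (2009) added scalar covariates. For heterogeneous subjects, mixtures of functional regressions were studied by Yao et al. (2011) and Wang, Liu and Zhu (2023).

Our work starts from Wang, Sun and Wang (2023), hereafter WSW. In their model, $N$ families of size $T$ fall into $G$ latent groups, each with its own functional coefficient. Their main result, Theorem 2, compares a K-means estimator with the oracle least squares estimator that knows the memberships. With $G$ known, $2r$ moments, $n=NT$ and $m$ principal components, the difference is $O_p\{a(n;r)\}$, where
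$$a(n;r)=T^{1-r}+(\log n)^rm^{3r}n^{-r}.$$
The probability of any misclassification is $o(1)+o\{Na(n;r)\}$. They obtain the oracle's limit distribution and convergence rate when $N/T^{2r-3}\to0$. With four moments this requires $N=o(T)$.

Restrictions on $N$ are also usual for scalar panels. Under exponential-type tails, Bonhomme and Manresa (2015) obtained a remainder smaller than every power of $T$, which permits polynomially many units. Dzemski and Okui (2021) proved root-$NT$ normality of group means while some units are misclassified. They require sub-exponential errors, $(\log T)^2\log N=o(T)$, and a fraction $o(n^{-1/2})$ of units that are hard to classify. Nishi and Okui (2026) used that framework for inference on individual units. These papers allow forms of dependence or unit heterogeneity that we do not consider. In all of them, misclassification is rare enough for its effect on the group coefficients to be neglected. For clustering itself, Chernoff information is known to govern the optimal error in mixture models; see Dreveton et al. (2024).

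We ask how accurately the oracle estimator can be reproduced when misclassification cannot be neglected. We work in the model of WSW, with their weakest moment condition $r=2$ and with $G$ unknown. For a new estimator, we replace the additive error $a(n;r)$ by the oracle's convergence rate multiplied by $e^{-JT/2}$, for any $J$ below the constant $I_*$ in (5). Oracle equivalence therefore holds whenever $T\to\infty$, however fast $N$ grows. For errors with a positive conditional density, we prove that this exponent is the best possible beyond the threshold for exact recovery, and that oracle equivalence is impossible for fixed $T$. To our knowledge, the optimal exponent for approximating the oracle has not been determined before, even with scalar covariates.

The construction draws on several existing ideas. Inverting a confusion matrix to correct for wrong labels appears in Bolck et al. (2004) and Natarajan et al. (2013). The closest method is that of Bonhomme et al. (2016), who used repeated measurements to construct weights that recover the component moments of a nonparametric mixture. Our pilot step uses an eigenvector method that goes back to Anderson (1954). Shift-invariant products of Fourier coefficients are familiar from multireference alignment (Bendory et al., 2018). The new difficulty is that the classifier must use almost all of a family's data to be optimal, while its exponentially small error probabilities must be estimated with root-$N$ accuracy. This has to be done without labels, with an unknown error law, and with $N$ arbitrary fixed effects.

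Section 2 presents the model, the estimator and the theory. Section 3 concludes. All proofs are in the Appendix.

## 2. The proposed method

### 2.1 *Motivation and model*

For $i=1,\dots,N$ and $j=1,\dots,T$, let
$$y_{ij}=\alpha_i+z_{ij}^\top\gamma+\langle x_{ij},\beta_{g_i}\rangle+\epsilon_{ij}.\tag{1}$$
Here $z_{ij}\in\mathbb R^d$, the curve $x_{ij}$ belongs to the space $\mathcal L^2$ of square integrable functions on an interval, and $g_i\in\{1,\dots,G\}$ with $G\ge2$. True values carry the superscript $0$, and $v_{ij}=(z_{ij},x_{ij})$.

Let $K$ be the covariance operator of $x$, with eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$ and orthonormal eigenbasis $\phi_1,\phi_2,\dots$. Let $\widehat V$ be the span of the first $m$ eigenfunctions of the pooled sample covariance operator $\widehat K$. The oracle $(\widetilde\alpha,\widetilde\gamma,\widetilde\beta_1,\dots,\widetilde\beta_G)$ of WSW is the least squares estimator in (1) with the true memberships and with $\beta_g\in\widehat V$.

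For a pair $\tau=\{j,j'\}$ with $j<j'$, write $y_{i\tau}=(y_{ij}-y_{ij'})/\sqrt2$, and likewise for other variables. After the fixed effects are profiled out, the oracle minimizes
$$\sum_\tau\sum_{i}\sum_{g} w_{i\tau g}\big(y_{i\tau}-z_{i\tau}^\top\gamma-\langle x_{i\tau},\beta_g\rangle\big)^2\tag{2}$$
with weight vector $w_{i\tau}=\mathbf e_{g_i^0}$, where $\mathbf e_g$ is the $g$th unit vector.

Inserting estimated labels in (2) creates a bias that need not average out over families. We instead use signed weights that are independent of the two observations in $\tau$ and nearly unbiased for $\mathbf e_{g_i^0}$.

### 2.2 *Proposed estimation method*

We first reduce each observation to a finite code whose law depends on the fixed effect through a trigonometric polynomial. Put
$$\ell=\lceil\log\log T\rceil,\qquad\omega=2\pi/\ell,\qquad D=\ell^3.$$
Fix an orthonormal basis of $\mathbb R^d\times\mathcal L^2$. Form $[v]$ by rounding the first $\ell$ coordinates of $v$ to the nearest multiple of $1/\ell$ in $[-\ell,\ell]$ and setting the others to zero. Let $\mathcal Q$ be the range of $[\cdot]$, and let $\mathcal S=\mathcal Q\times\{0,\dots,D-1\}$. The Fejér kernel
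$$F(t)=\frac1D\sum_{|k|<D}\Big(1-\frac{|k|}D\Big)e^{\mathrm ikt}=\frac{\sin^2(Dt/2)}{D^2\sin^2(t/2)}$$
satisfies $\sum_{u=0}^{D-1}F(t-2\pi u/D)=1$. With probability $1-1/\ell$, the *code* of $(v,y)$ is $([v],u)$, where $u$ is drawn with probability $F(\omega y-2\pi u/D)$. Otherwise the code is uniform on $\mathcal S$.

Let $P_{g,a}$ be the law of $(v,y)$ in group $g$ with fixed effect $a$. For a run of $D$ observations from one family, indexed by $0,\dots,D-1$, define the vector
$$\Phi(q,k)=1\{[v_0]=q\}\exp\Big\{\mathrm i\omega\sum_{j=1}^k(y_0-y_j)\Big\},\qquad q\in\mathcal Q,\ 0\le k<D.$$
It does not depend on the fixed effect. Denote its mean in group $g$ by $\mu_g$. Choose $a_g$ so that $\rho_g=\mathbb E_{g,a_g}e^{\mathrm i\omega y}$ is real and nonnegative. Then $\rho_g\to1$ as $T\to\infty$, and by independence
$$\mu_g(q,k)=\rho_g^k\,\mathbb E_{g,a_g}\big(1\{[v]=q\}e^{\mathrm ik\omega y}\big),\qquad\sum_q\mu_g(q,1)=\rho_g^2.\tag{3}$$
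Given a vector $\mu$, set $c(q,k)=\mu(q,k)|\sum_{q'}\mu(q',1)|^{-k/2}$ for $k\ge0$ and $c(q,-k)=\overline{c(q,k)}$. Define
$$p_a[\mu](q,u)=\frac1{\ell|\mathcal S|}+\frac{1-1/\ell}D\sum_{|k|<D}\Big(1-\frac{|k|}D\Big)c(q,k)e^{\mathrm ik(\omega a-2\pi u/D)}.\tag{4}$$
By (3), $p_{g,a}:=p_a[\mu_g]$ is exactly the law of the code under $P_{g,a_g+a}$. Thus short runs determine the law of a code string of any length.

Reserve three disjoint *pilot sets* in $\{1,\dots,T\}$, each consisting of four blocks of $\lfloor\sqrt T\rfloor$ indices. Let $T'=T-12\lfloor\sqrt T\rfloor-2$.

**Algorithm 1.** Steps 1 and 2 are run separately on each pilot set.

1. *Rough groups.* For $b=0,1,2,3$, let $\bar\Phi_i^{(b)}$ be the average of $\Phi$ over $\lfloor\sqrt T/D\rfloor$ disjoint runs in block $b$ of family $i$. Call $\bar\Phi_i^{(0)}$ central if $\|\bar\Phi_i^{(0)}-\bar\Phi_{i'}^{(0)}\|\le2T^{-1/8}$ for at least $N/\log T$ indices $i'$. Choose a maximal set of central points with mutual distances above $6T^{-1/8}$, and number them $1,\dots,\widehat G$. For $b\ge1$, let $t_i^{(b)}$ be the number of the chosen point nearest to $\bar\Phi_i^{(b)}$, and let $\mathbf e_i^{(b)}$ be the corresponding unit vector.

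2. *Group moments.* Set
$$B_0=N^{-1}\sum_i\mathbf e_i^{(1)}\mathbf e_i^{(2)\top},\qquad B_1=N^{-1}\sum_it_i^{(3)}\mathbf e_i^{(1)}\mathbf e_i^{(2)\top}.$$
Let the columns of $\widehat L$ be the eigenvectors of $B_1B_0^{-1}$, in increasing order of eigenvalue, each scaled to sum to one. Put
$$\widehat\mu_g=\sum_i(\widehat L^{-1}\mathbf e_i^{(1)})_g\,\bar\Phi_i^{(2)}\Big/\sum_i(\widehat L^{-1}\mathbf e_i^{(1)})_g.$$

3. *Classification.* Draw independent $U_i$ uniformly from $[0,\ell)$, and code the non-pilot observations $(v_{ij},y_{ij}+U_i)$ independently. For each pair $\tau$, let $\mathbf s_{i\tau}$ be the codes of family $i$ at the first $T'$ non-pilot indices outside $\tau$. Using the first pilot set disjoint from $\tau$, define
$$\widehat Q_g=\frac1\ell\int_0^\ell p_a[\widehat\mu_g]^{\otimes T'}da,\qquad\psi(\mathbf s)=\arg\max_g\widehat Q_g(\mathbf s).$$

4. *Weights.* Let $\widehat M_{hg}=\widehat Q_g(\psi=h)$ and $w_{i\tau}=\widehat M^{-1}\mathbf e_{\psi(\mathbf s_{i\tau})}$. Then align the labels of the three pilot sets by matching their nearest $\widehat\mu_g$.

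5. *Estimation.* Minimize (2) over $\gamma\in\mathbb R^d$ and $\beta_g\in\widehat V$ to obtain $\widehat\gamma$ and $\widehat\beta_g$. Let $\widehat g_i=\psi(\mathbf s_{i\tau})$ for $\tau=\{1,2\}$. Let $\widehat\alpha_i=\bar y_i-\bar z_i^\top\widehat\gamma-\langle\bar x_i,\widehat\beta_{\widehat g_i}\rangle$, where bars denote family means.

If a step is undefined, the output is arbitrary. The proofs show that this happens with probability tending to zero.

### 2.3 *Large sample theory*

We use the following assumptions.

**(B1)** The triples $(z_{ij},x_{ij},\epsilon_{ij})$ are independent copies of $(z,x,\epsilon)$. The variables $x$, $\epsilon$, $\epsilon z$ and $\epsilon x$ have mean zero. The law of $(z,x,\epsilon)$, the number $G$, and the coefficients $\gamma^0,\beta_g^0$ do not depend on $(N,T)$.

**(B2)** $\mathbb E\|z\|^4<\infty$, $\mathbb E\epsilon^4<\infty$, and $\mathbb E\langle x,\phi_k\rangle^4\le C\kappa_k^2$ for all $k$.

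**(B3)** For some $\chi>1$ and $\nu>1$, we have $\kappa_k\asymp k^{-\chi}$, $|\langle\beta_g^0,\phi_k\rangle|\le Ck^{-\nu}$ and $m\asymp n^{1/(\chi+2\nu)}$.

**(B4)** The $\beta_g^0$ are distinct. Memberships and fixed effects are nonrandom. The proportion $\pi_g$ of families in each group is at least a constant $\pi_*\in(0,1/G)$.

**(B5)** There are $\zeta_1,\dots,\zeta_d\in\mathcal L^2$ such that the variables $\widetilde z_k=z_k-\mathbb Ez_k-\langle x,\zeta_k\rangle$ are uncorrelated with $x$, and $\Sigma=\operatorname{cov}(\widetilde z)$ is positive definite.

Assumption (B1) makes explicit the identical distribution and exogeneity that underlie the model of WSW. Assumptions (B2)–(B4) follow from their (A3)–(A6) with $r=2$. We relax their $\nu>\chi/2+1$ to $\nu>1$ and do not bound the fixed effects. Assumption (B5) is their (A7), which they use for identification and for their Corollary 1. The errors may be discrete, skewed or conditionally heteroscedastic.

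For laws $P,Q$ with densities $p,q$, the Chernoff information is $\mathsf C(P,Q)=-\log\inf_{0<s<1}\int p^{1-s}q^s$. Define
$$I_*=\min_{g\ne h}\ \inf_{a\in\mathbb R}\mathsf C(P_{g,0},P_{h,a}),\qquad r_n=n^{-\frac{2\nu-1}{2(\chi+2\nu)}}.\tag{5}$$
The infimum over $a$ accounts for the unknown fixed effects, and $r_n$ is the rate of Hall and Horowitz (2007).

**PROPOSITION 1.** *Under (B1)–(B4), $0<I_*\le\infty$. If $x$ is Gaussian and $\epsilon\sim N(0,\sigma^2)$ is independent of $(z,x)$, then*
$$I_*=\tfrac12\log\Big\{1+\min_{g\ne h}\|K^{1/2}(\beta_g^0-\beta_h^0)\|^2/(4\sigma^2)\Big\}.$$

**THEOREM 1.** *Assume (B1)–(B5). Let $T\to\infty$, with $N$ bounded or growing at any rate. Then $\mathbb P(\widehat G=G)\to1$. After a relabeling of the groups, the following hold for every $J\in(0,I_*)$.*

*(i) For every group $g$ and every given family $i$,*
$$\|\widehat\gamma-\widetilde\gamma\|=O_p\big(n^{-1/2}e^{-JT/2}\big),\qquad\|\widehat\beta_g-\widetilde\beta_g\|+|\widehat\alpha_i-\widetilde\alpha_i|=O_p\big(r_ne^{-JT/2}\big).$$

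*(ii) $\mathbb P(\widehat g_i\ne g_i^0\text{ for some }i)\le o(1)+Ne^{-JT}$.*

*The bounds are uniform over the fixed effects and the memberships allowed by (B4).*

Both bounds in (i) are $o\{a(n;r)\}$ for every $r$. They are also negligible relative to the oracle's rates for every $N$, which removes the growth condition from Corollary 1 of WSW.

**COROLLARY 1.** *Under the conditions of Theorem 1, $\|\widehat\beta_g-\beta_g^0\|=O_p(r_n)$ for all $g$, and*
$$\sqrt n(\widehat\gamma-\gamma^0)\xrightarrow{d}N\big\{0,\ \Sigma^{-1}\mathbb E(\epsilon^2\widetilde z\widetilde z^\top)\Sigma^{-1}\big\}.$$

The converse needs one more assumption.

**(B6)** Given $(z,x)$, the error has a density that is positive on $\mathbb R$.

In the next theorem, infima range over all estimators. These may be randomized and may use $G$, $\gamma^0$, the $\beta_g^0$ and the law of $(z,x,\epsilon)$. Suprema range only over the fixed effects and the memberships allowed by (B4).

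**THEOREM 2.** *Assume (B1)–(B6).*

*(i) Let $J>I_*$, $T\to\infty$ and $N\ge e^{JT}$, and put $\delta=e^{-JT/2}$. Then*
$$\liminf\ \inf_{\check\gamma}\sup\mathbb P\big(\|\check\gamma-\widetilde\gamma\|\ge\delta n^{-1/2}\big)\ge\tfrac1{32},$$
$$\liminf\ \inf_{\check\beta}\sup\mathbb P\big(\max_g\|\check\beta_g-\widetilde\beta_g\|\ge\delta r_n\big)\ge\tfrac1{32}.$$
*For every procedure, the worst-case probability of recovering the partition tends to zero.*

*(ii) If $T\ge2$ is fixed and $N\to\infty$, the same conclusions hold with some constant $\delta>0$.*

Allowing a permutation of the labels does not affect Theorem 2, because an estimator may align its labels with the known $\beta_g^0$.

*Remark.* Under (B1)–(B6) and $T\to\infty$, the theorems describe two regimes. If $\limsup T^{-1}\log N<I_*$, least squares with the labels $\widehat g_i$ equals the oracle with probability tending to one. If $\liminf T^{-1}\log N>I_*$, exact recovery is impossible. The best attainable distance from the oracle, relative to the oracle's rate, then decays with exponent exactly $I_*/2$. Algorithm 1 attains this exponent for each law satisfying the assumptions, so knowledge of the law cannot improve it.

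## 3. Conclusion

Under (B1)–(B5), the known-group estimator can be reproduced to exponentially small relative error for any number of families. Under (B6), the exponent is optimal beyond the threshold for exact recovery. These results concern Algorithm 1 and give no new guarantee for K-means. The tuning constants were chosen for the asymptotic argument, and we make no claim about accuracy or computing cost at moderate $T$. Serial dependence, family-specific error laws and shrinking group separation are not covered.

## Appendix: Proofs

Constants $c,C>0$ may change from line to line. They do not depend on $N$, $T$, the memberships or the fixed effects.

### A.1 *Coding preserves the Chernoff information*

Rényi divergences of orders in $(0,1)$ do not increase under measurable maps. On a Polish space they are jointly lower semicontinuous under weak convergence (van Erven and Harremoës, 2014, Theorems 9 and 19). Both properties pass to $\mathsf C$, which is a supremum of positive multiples of these divergences. Also, $\int\sqrt{pq}\le P(E^c)^{1/2}+Q(E)^{1/2}$ for any event $E$. Hence $\mathsf C\to\infty$ if a real variable is tight under one sequence of laws and escapes to infinity under the other.

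*Proof of Proposition 1.* The means of $yx$ under $P_{g,0}$ and $P_{h,a}$ differ by $K(\beta_g^0-\beta_h^0)\ne0$. So $a\mapsto\mathsf C(P_{g,0},P_{h,a})$ is positive. It is lower semicontinuous and diverges as $|a|\to\infty$, so its infimum is positive.

In the Gaussian case, $\int p^{1-s}q^s=\mathbb E\exp\{-s(1-s)(W+a)^2/(2\sigma^2)\}$ with $W=\langle x,\beta_h^0-\beta_g^0\rangle$. The minimum over $s$ is at $1/2$. This minimum is largest at $a=0$, where it equals $\{1+\operatorname{var}(W)/(4\sigma^2)\}^{-1/2}$. ∎

**LEMMA 1.** *Let $I_T=\min_{g\ne h}\inf_{a,b}\mathsf C(p_{g,a},p_{h,b})$. Then $\liminf_{T\to\infty}I_T\ge I_*$.*

*Proof.* Consider the code under $P_{g,a}$ and $P_{h,b}$, where $a,b$ may depend on $T$. By periodicity we may take $|b-a|\le\ell/2$. Pass to a subsequence along which $b-a\to a_\infty\in[-\infty,\infty]$. Decode $(q,u)$ as $(q,y^*)$, where $y^*\in[-\ell/2,\ell/2)$ is congruent to $\ell u/D-a$ modulo $\ell$.

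We have $F(t)\le\pi^2/(Dt)^2$ for $|t|\le\pi$. So, for each $t>0$, the distance between $y^*$ and $y-a$ modulo $\ell$ exceeds $t$ with probability at most $1/\ell+\ell^2/(4Dt^2)\to0$. Moreover, $[v]\to v$ for every $v$.

Under the first law, the decoded pair therefore converges weakly to $P_{g,0}$. Under the second, it converges to $P_{h,a_\infty}$ if $a_\infty$ is finite, and otherwise $|y^*|\to\infty$ in probability. In either case, the properties of $\mathsf C$ above give a lower limit of at least $I_*$. ∎

### A.2 *The pilot estimates and the weights*

Put $\eta=T^{-1/12}N^{-1/2}$. Call a pilot set *good* if it returns $\widehat G=G$ and, after relabeling, the $p_a[\widehat\mu_g]$ are probability vectors with
$$\sup_{g,a,q,u}\Big|\log\frac{p_a[\widehat\mu_g](q,u)}{p_{g,a}(q,u)}\Big|\le\eta.\tag{6}$$

**LEMMA 2.** *Each pilot set is good with probability tending to one.*

*Proof.* The numbers $\ell$, $|\mathcal S|$ and $2^D$ are $T^{o(1)}$. Also $\rho_g\to1$ and $p_{g,a}\ge1/(\ell|\mathcal S|)$. Therefore (4) gives, for any fixed $c>0$,
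$$\sup_{a,q,u}\Big|\frac{p_a[\mu](q,u)}{p_{g,a}(q,u)}-1\Big|\le T^{o(1)}\|\mu-\mu_g\|\quad\text{if }\|\mu-\mu_g\|\le T^{-c}.\tag{7}$$
Write $\varrho=T^{-1/8}$. For large $T$ we have $\|\mu_g-\mu_h\|>12\varrho$ whenever $g\ne h$. Otherwise (7) would give $\mathsf C(p_{g,0},p_{h,0})\to0$ along a subsequence, contrary to Lemma 1 and $I_*>0$.

Since $\|\Phi\|^2=D$,
$$\mathbb E\|\bar\Phi_i^{(b)}-\mu_{g_i^0}\|^2\le T^{-1/2+o(1)},\qquad\mathbb P\big(\|\bar\Phi_i^{(b)}-\mu_{g_i^0}\|>\varrho\big)\le T^{-1/4+o(1)}.\tag{8}$$
By Markov's inequality, with probability tending to one at most $NT^{-1/8}$ of the points $\bar\Phi_i^{(0)}$ are farther than $\varrho$ from their means. On this event all the other points are central, and every central point is within $3\varrho$ of some $\mu_g$. Step 1 thus chooses exactly one point near each $\mu_g$. Label the groups accordingly and condition on block 0.

Let $L_{hg}$ be the probability that $t_i^{(b)}=h$ for a family in group $g$. It is the same for all such families and all $b\ge1$. A point within $\varrho$ of its mean is labeled correctly, so (8) shows that $L$ tends to the identity.

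Let $\Pi=\operatorname{diag}(\pi_g)$, and let $\Theta=\operatorname{diag}(\sum_hhL_{hg})$, which tends to $\operatorname{diag}(1,\dots,G)$. The four averages
$$B_0,\qquad B_1,\qquad N^{-1}\sum_i\mathbf e_i^{(1)},\qquad N^{-1}\sum_i\mathbf e_i^{(1)}\bar\Phi_i^{(2)\top}$$
have respective means $L\Pi L^\top$, $L\Pi\Theta L^\top$, $L\Pi\mathbf 1$ and $L\Pi(\mu_1,\dots,\mu_G)^\top$. By (8), their independent summands have variances $O(T^{-1/5})$. Each average is therefore within $O_p(\eta_0)$ of its mean, where $\eta_0=T^{-1/10}N^{-1/2}$.

It follows that $B_1B_0^{-1}=L\Theta L^{-1}+O_p(\eta_0)$. Near $\operatorname{diag}(1,\dots,G)$, eigenvalues are real and simple, and the eigenvectors scaled to sum to one are smooth functions of the matrix. Hence $\widehat L=L+O_p(\eta_0)$ and $\|\widehat\mu_g-\mu_g\|=O_p(\sqrt D\eta_0)$.

The numbers $\widehat\mu_g(q,0)$ are real and sum to one, so $p_a[\widehat\mu_g]$ is real and sums to one. Positivity and (6) now follow from (7). ∎

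Write $\operatorname{ave}_\tau$ for the average over the $\binom T2$ pairs.

**LEMMA 3.** *Let $0<J<I_*$. Then Theorem 1(ii) holds. Moreover, let $H_{i\tau g}$ be Hilbert-space-valued functions of the two observations of family $i$ in $\tau$, with $\mathbb E\|H_{i\tau g}\|^2\le\sigma_n^2$. Then*
$$\Big\|\operatorname{ave}_\tau\frac1N\sum_{i,g}\big(w_{i\tau g}-1\{g_i^0=g\}\big)H_{i\tau g}\Big\|=O_p\big(\sigma_nn^{-1/2}e^{-JT/2}\big).\tag{9}$$

*Proof.* Label each good pilot set as in (6). This labeling depends only on the data of that set. By the proof of Lemma 2, with probability tending to one it agrees with Step 4 up to one common permutation.

Fix $\tau$, condition on the pilot set it uses, and suppose that this set is good. The shift $U_i$ is uniform over a period. So, whatever $\alpha_i^0$ is, the string $\mathbf s_{i\tau}$ has law $Q_{g_i^0}$, where
$$Q_g=\ell^{-1}\int_0^\ell p_{g,a}^{\otimes T'}da.$$
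The integrand is a trigonometric polynomial in $\omega a$ of degree less than $TD$. Thus $Q_g$ equals its average over $TD$ equally spaced values of $a$. For nonnegative numbers, $\min(\sum_ap_a,\sum_bq_b)\le\sum_{a,b}\min(p_a,q_b)$ and $\min(p,q)\le p^{1-s}q^s$. Hence
$$\sum_{\mathbf s}\min\{Q_g(\mathbf s),Q_h(\mathbf s)\}\le TD\,e^{-T'I_T},\qquad g\ne h.$$

By (6), $e^{-T\eta}Q_g\le\widehat Q_g\le e^{T\eta}Q_g$, so $Q_g\le e^{2T\eta}Q_h$ on $\{\psi=h\}$. Let $M_{hg}=Q_g(\psi=h)$. For $h\ne g$ we obtain
$$M_{hg}\le TD\,e^{2T\eta-T'I_T},\qquad|\widehat M_{hg}-M_{hg}|\le T\eta\,e^{T\eta}M_{hg}.$$
The columns of $M$ and $\widehat M$ sum to one, so these bounds also control the diagonals. In particular, $\widehat M$ tends to the identity.

Now $T\eta=o(T)$, $\eta\le N^{-1/2}$ and $T'/T\to1$. Also $\mathbb Ew_{i\tau}-\mathbf e_{g_i^0}=\widehat M^{-1}(M-\widehat M)\mathbf e_{g_i^0}$. Fix $J'\in(J,I_*)$. By Lemma 1, the following hold conditionally for all large $T$:
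$$\mathbb P\{\psi(\mathbf s_{i\tau})\ne g_i^0\}\le e^{-J'T},\qquad\mathbb E\|w_{i\tau}-\mathbf e_{g_i^0}\|^2\le e^{-J'T},$$
$$\|\mathbb Ew_{i\tau}-\mathbf e_{g_i^0}\|\le N^{-1/2}e^{-J'T}.$$
The first bound and Lemma 2 prove Theorem 1(ii).

Given the pilot set, the families are independent, and $w_{i\tau}$ is independent of $H_{i\tau g}$. The term of (9) indexed by $\tau$ therefore has squared mean and variance at most $C\sigma_n^2e^{-J'T}/N$. Multiply each term by the indicator that its pilot set is good, and apply Minkowski's inequality to the average over $\tau$. There are only three indicators, and all equal one with probability tending to one. Since $Te^{-J'T}=O(e^{-JT})$, (9) follows. ∎

### A.3 *The normal equations*

In this subsection $n\to\infty$, and $T\ge2$ may be bounded. We measure errors relative to a regularized covariance operator, as is usual for kernel regression (Caponnetto and De Vito, 2007).

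Write $\theta=(\gamma,\beta_1,\dots,\beta_G)\in\mathbb H=\mathbb R^d\times(\mathcal L^2)^G$, and let $\widehat{\mathbb H}=\mathbb R^d\times\widehat V^G$. The symbol $\widehat P$ denotes orthogonal projection on $\widehat V$ or on $\widehat{\mathbb H}$. Put $\lambda=\kappa_m$, $K_\lambda=K+\lambda$ and $\Lambda=\operatorname{diag}(\mathrm{Id},K_\lambda,\dots,K_\lambda)$. For vectors $\theta,S$ and operators $B$, define
$$|\theta|=\|\Lambda^{1/2}\theta\|,\qquad|S|_*=\|\Lambda^{-1/2}S\|,\qquad|B|_*=\|\Lambda^{-1/2}B\Lambda^{-1/2}\|_{\rm HS}.$$
By (B3),
$$r_n\asymp m^{1/2-\nu}\asymp\{m/(n\lambda)\}^{1/2},\qquad\iota_n:=m^{(1-\chi)/2}+m^{3/2}n^{-1/2}=O(n^{-c}).$$

Let $X_{i\tau g}\in\mathbb H$ have first component $z_{i\tau}$, $g$th functional component $x_{i\tau}$, and zeros elsewhere. Put $R_{i\tau g}=y_{i\tau}-\langle X_{i\tau g},\theta^0\rangle$. By (B2), (B3) and Minkowski's inequality,
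$$\big(\mathbb E\|K_\lambda^{-1/2}x\|^4\big)^{1/2}\le C\sum_k\frac{\kappa_k}{\kappa_k+\lambda}\le Cm,\qquad\mathbb E|X_{i\tau g}|_*^4\le Cm^2,\qquad\mathbb ER_{i\tau g}^4\le C.\tag{10}$$
Define
$$\widehat A=\operatorname{ave}_\tau\frac1N\sum_{i,g}w_{i\tau g}X_{i\tau g}\otimes X_{i\tau g},\qquad\widehat S=\operatorname{ave}_\tau\frac1N\sum_{i,g}w_{i\tau g}X_{i\tau g}R_{i\tau g}.$$
Define $\widetilde A,\widetilde S$ in the same way with the oracle weights. The normal equations are $\widehat P\{\widehat A(\widehat\theta-\theta^0)-\widehat S\}=0$ and $\widehat P\{\widetilde A(\widetilde\theta-\theta^0)-\widetilde S\}=0$.

With $A=\mathbb E\widetilde A$, (B5) gives
$$\langle\theta,A\theta\rangle=\gamma^\top\Sigma\gamma+\sum_g\pi_g\|K^{1/2}(\beta_g+\zeta^\top\gamma)\|^2.\tag{11}$$
This lies between $c(\|\gamma\|^2+\sum_g\|K^{1/2}\beta_g\|^2)$ and $C|\theta|^2$.

**LEMMA 4.**

*(a) With probability tending to one, $\langle\theta,A\theta\rangle\ge c|\theta|^2$ on $\widehat{\mathbb H}$, and $|\theta-\widehat P\theta|\le\sqrt{3\lambda}\,\|\theta-\widehat P\theta\|$ on $\mathbb H$.*

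*(b) $\max\{\|\phi_k-\widehat P\phi_k\|:\kappa_k\ge3\lambda\}=O_p(m/\sqrt n)$.*

*(c) $|\widetilde A-A|_*=O_p(m/\sqrt n)$ and $|\widetilde S|_*+|\widetilde\theta-\theta^0|=O_p(\sqrt{m/n})$.*

*Proof.* By (10), $\xi=\|K_\lambda^{-1/2}(\widehat K-K)K_\lambda^{-1/2}\|=O_p(m/\sqrt n)$. Work on the event $\xi\le1/5$. There $\frac45K_\lambda\le\widehat K+\lambda\le\frac65K_\lambda$, so the $m$th eigenvalue of $\widehat K+\lambda$ lies in $[8\lambda/5,12\lambda/5]$. Consequently,
$$\lambda\|\beta\|^2\le\tfrac34\langle\beta,K_\lambda\beta\rangle\quad(\beta\in\widehat V),\qquad\langle\beta,K_\lambda\beta\rangle\le3\lambda\|\beta\|^2\quad(\beta\perp\widehat V).$$
Together with (11), this proves (a).

If $\kappa_k\ge3\lambda$, then $\kappa_k-\widehat K\ge\kappa_k/2$ on $\widehat V^\perp$. The identity $(\kappa_k-\widehat K)(1-\widehat P)\phi_k=(1-\widehat P)(K-\widehat K)\phi_k$ gives
$$\|(1-\widehat P)\phi_k\|\le2\kappa_k^{-1}\sqrt{3\lambda}\;\xi\sqrt{\kappa_k+\lambda}\le3\xi.$$
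This proves (b). The remaining indices satisfy $k\ge cm$. Hence
$$\|(1-\widehat P)\beta_g^0\|\le C\xi\sum_kk^{-\nu}+Cm^{1/2-\nu}=O_p(r_n),$$
and (a) gives $|\theta^0-\widehat P\theta^0|=O_p(\sqrt{m/n})$.

A given pair overlaps at most a fraction $4/T$ of all pairs. So an average over pairs has variance at most $4/T$ times the second moment of its kernel. Since $\mathbb E\widetilde S=0$, (10) yields the bounds for $\widetilde A$ and $\widetilde S$. Finally, $u=\widetilde\theta-\widehat P\theta^0\in\widehat{\mathbb H}$ satisfies
$$\langle u,\widetilde Au\rangle=\langle u,\widetilde S+\widetilde A(\theta^0-\widehat P\theta^0)\rangle.$$
By (a), $|u|=O_p(\sqrt{m/n})$, which completes (c). ∎

For fixed $\mathbf c\in\mathbb R^d$, let $u_{\mathbf c}=(\mathbf c,-\zeta^\top\mathbf c,\dots,-\zeta^\top\mathbf c)$. Then $\langle u_{\mathbf c},X_{i\tau g}\rangle=\mathbf c^\top\widetilde z_{i\tau}$. We write the components of $\Delta\in\mathbb H$ as $\Delta_\gamma,\Delta_1,\dots,\Delta_G$.

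**LEMMA 5.** *Suppose that random $B,\Delta,S$ satisfy $|B-A|_*=O_p(m/\sqrt n)$ and $\widehat P(B\Delta-S)=0$. Then, uniformly in $u\in\mathbb H$,*
$$|\langle u,A\Delta-S\rangle|\le O_p(1)\big(|u-\widehat Pu|+mn^{-1/2}|u|\big)\big(|\Delta|+|S|_*\big).\tag{12}$$
*In particular,*
$$\mathbf c^\top\Sigma\Delta_\gamma=\langle u_{\mathbf c},S\rangle+O_p(\iota_nm^{-1/2})\big(|\Delta|+|S|_*\big).\tag{13}$$
*If $\Delta\in\widehat{\mathbb H}$, then also $|\Delta|\le C|S|_*$ with probability tending to one.*

*Proof.* Inequality (12) follows from
$$\langle u,A\Delta-S\rangle=\langle u-\widehat Pu,B\Delta-S\rangle+\langle u,(A-B)\Delta\rangle.$$
By (11), $\langle u_{\mathbf c},A\Delta\rangle=\mathbf c^\top\Sigma\Delta_\gamma$. By Lemma 4(a), $|u_{\mathbf c}-\widehat Pu_{\mathbf c}|\le C\sqrt\lambda$. These give (13). The last claim follows from $\langle\Delta,B\Delta\rangle=\langle\Delta,S\rangle$ and Lemma 4(a). ∎

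### A.4 *Proofs of Theorem 1 and Corollary 1*

*Proof of Theorem 1.* Lemmas 2 and 3 give the consistency of $\widehat G$ and part (ii). Put $\delta=e^{-JT/2}$. By (9) and (10),
$$|\widehat A-\widetilde A|_*=O_p(\delta m/\sqrt n),\qquad|\widehat S-\widetilde S|_*=O_p(\delta\sqrt{m/n}),\qquad\langle u_{\mathbf c},\widehat S-\widetilde S\rangle=O_p(\delta/\sqrt n).$$
By Lemma 4, $\widehat A$ is positive definite on $\widehat{\mathbb H}$ with probability tending to one. On that event (2) has a unique minimizer, although the weights are signed.

Subtract the two normal equations. Then $\Delta=\widehat\theta-\widetilde\theta\in\widehat{\mathbb H}$ satisfies the conditions of Lemma 5 with $B=\widehat A$ and
$$S=\widehat S-\widetilde S-(\widehat A-\widetilde A)(\widetilde\theta-\theta^0).$$
The last term has $|\cdot|_*$ norm $O_p(\delta m^{3/2}/n)=O_p(\delta\iota_n/\sqrt n)$. Thus $|\Delta|=O_p(\delta\sqrt{m/n})$, and
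$$\|\Delta_g\|\le\lambda^{-1/2}|\Delta|=O_p(\delta r_n).$$
Equation (13) gives $\|\Delta_\gamma\|=O_p(\delta/\sqrt n)$.

Finally, $\widehat g_i=g_i^0$ with probability tending to one for any given $i$. On this event, $|\widehat\alpha_i-\widetilde\alpha_i|\le(\|\bar z_i\|+\|\bar x_i\|)\|\Delta\|=O_p(\delta r_n)$. ∎

*Proof of Corollary 1.* Lemma 4(c) gives $\|\widetilde\beta_g-\beta_g^0\|=O_p(r_n)$. Applying (13) with $(B,\Delta,S)=(\widetilde A,\widetilde\theta-\theta^0,\widetilde S)$ gives
$$\Sigma(\widetilde\gamma-\gamma^0)=\frac1n\sum_{i,j}\widetilde z_{ij}\epsilon_{ij}-\frac1{n(T-1)}\sum_i\sum_{j\ne j'}\widetilde z_{ij}\epsilon_{ij'}+o_p(n^{-1/2}).$$
The second term has mean zero and variance $O\{1/(nT)\}$. The central limit theorem applies to the first. Theorem 1 transfers both conclusions to $\widehat\theta$. ∎

### A.5 *Proof of Theorem 2*

We construct two membership vectors that have the same joint law with the data but give well-separated oracles.

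*Step 1: a common component.* Under (B6), the laws $P_{g,a}$ are mutually absolutely continuous. In case (i), choose $g\ne h$, $a$ and $J'$ such that $P=P_{g,0}$ and $Q=P_{h,a}$ satisfy $\mathsf C(P,Q)<J'<J$. In case (ii), take any $g\ne h$ and $a=0$.

Let $\mathcal L=\log(dQ/dP)$. The function $\log\mathbb E_Pe^{s\mathcal L}$ is continuous on $[0,1]$, zero at the endpoints and negative inside. At an interior minimizer $s$, the law $dP_*=e^{s\mathcal L+\mathsf C(P,Q)}dP$ satisfies $\mathbb E_*|\mathcal L|<\infty$ and $\mathbb E_*\mathcal L=0$.

Let $\mathsf R$ be $P_*$ conditioned on $\mathcal B=\{\|v\|+|y|+|\mathcal L|\le b\}$, where $b$ is a large constant. Both $\log(d\mathsf R/dP)$ and $\log(d\mathsf R/dQ)$ are bounded on $\mathcal B$. Their means under $\mathsf R$ tend to $\mathsf C(P,Q)$ as $b\to\infty$.

In case (i), take $b$ large enough that both means are below $J'$. Let $\mathcal E\subset\mathcal B^T$ be the event that both log likelihood ratios, summed over $T$ observations, are at most $J'T$. Hoeffding's inequality gives $\mathsf R^{\otimes T}(\mathcal E^c)\le2e^{-cT}$. Put $\bar{\mathsf R}=\mathsf R^{\otimes T}(\cdot\mid\mathcal E)$ and $\varpi=e^{-J'T}\mathsf R^{\otimes T}(\mathcal E)$. Then
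$$P^{\otimes T}\ge\varpi\bar{\mathsf R},\qquad Q^{\otimes T}\ge\varpi\bar{\mathsf R}.\tag{14}$$
In case (ii), (14) holds with $\bar{\mathsf R}=\mathsf R^{\otimes T}$ and a constant $\varpi>0$.

In both cases, $N\varpi/T^4\to\infty$ and $T\iota_n\to0$. The law of any two observations under $\bar{\mathsf R}$ is bounded by $CP^{\otimes2}$.

*Step 2: two oracles.* Reserve $\lfloor(1-G\pi_*)N/2\rfloor$ families. Give the others zero fixed effects and divide them evenly among the groups, which ensures (B4) for large $N$. For each reserved family toss a fair coin $\sigma_i$. Set $(g_i^0,\alpha_i^0)=(g,0)$ if $\sigma_i=1$, and $(g_i^0,\alpha_i^0)=(h,a)$ if $\sigma_i=0$.

By (14), the data of a reserved family can be generated as follows. With probability $\varpi$, independently of $\sigma_i$, the family is *ambiguous* and its data are drawn from $\bar{\mathsf R}$. Otherwise its data are drawn from the normalized remainder in (14).

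Obtain $\sigma'$ by tossing new coins for the ambiguous families. Then $(\text{data},\sigma)$ and $(\text{data},\sigma')$ have the same law. Given the data and the set of ambiguous families, the coins of those families are independent and fair. If there are $N_a$ of them, any procedure recovers the partition with conditional probability at most $G!\,2^{-N_a}$. Since $N_a\to\infty$ in probability, the claim about recovery follows.

Let primes denote oracle quantities computed with $\sigma'$. Lemma 4 is uniform in the memberships and fixed effects, so it applies to both oracles. The space $\widehat{\mathbb H}$ is the same for both. We have
$$\widetilde S-\widetilde S'=\frac1N\sum_i(\sigma_i-\sigma_i')Y_i,\qquad Y_i=\operatorname{ave}_\tau(X_{i\tau g}R_{i\tau g}-X_{i\tau h}R_{i\tau h}),$$
where the sum is over reserved families. A similar formula holds for $\widetilde A-\widetilde A'$. The summands are independent and symmetric, and they vanish unless the family is ambiguous. With $t=(\varpi/N)^{1/2}$, (10) gives
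$$|\widetilde S-\widetilde S'|_*=O_p(t\sqrt m),\qquad|\widetilde A-\widetilde A'|_*=O_p(tm).$$
Lemma 5 therefore applies to $\Delta=\widetilde\theta-\widetilde\theta'$, with $B=\widetilde A$, with $A$ computed from $\sigma$, and with $S=\widetilde S-\widetilde S'-(\widetilde A-\widetilde A')(\widetilde\theta'-\theta^0)$. We obtain
$$|S-(\widetilde S-\widetilde S')|_*=O_p(t\iota_n),\qquad|\Delta|+|S|_*=O_p(t\sqrt m).\tag{15}$$

*Step 3: reduction to sums of independent terms.* Fix a unit vector $\mathbf c$ and put
$$V_i=\langle u_{\mathbf c},Y_i\rangle=\operatorname{ave}_\tau\mathbf c^\top\widetilde z_{i\tau}\langle x_{i\tau},\beta_h^0-\beta_g^0\rangle.$$
By (13) and (15),
$$C\|\Delta_\gamma\|\ge\Big|\frac1N\sum_i(\sigma_i-\sigma_i')V_i\Big|-O_p(t\iota_n).\tag{16}$$

Next let $\mathcal K=\{k:c_1m\le k\le2c_1m\}$, with the constant $c_1$ so small that $3\lambda\le\kappa_k\le C\lambda$ on $\mathcal K$. Put
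$$W_i=m^{-1/2}\Big(\operatorname{ave}_\tau\kappa_k^{-1/2}\langle x_{i\tau},\phi_k\rangle R_{i\tau g}\Big)_{k\in\mathcal K}.$$
For a unit vector $\mathbf b\in\mathbb R^{\mathcal K}$, let $u\in\mathbb H$ have $g$th functional component $\sum_k\mathbf b_k\kappa_k^{-1/2}\phi_k$ and zeros elsewhere. Then $\langle u,Y_i\rangle=\sqrt m\,\mathbf b^\top W_i$ and $|u|\le C$. Parts (a) and (b) of Lemma 4 give $|u-\widehat Pu|=O_p(m^{3/2}/\sqrt n)$, uniformly in $\mathbf b$. By (11),
$$|\langle u,A\Delta\rangle|\le C\sqrt\lambda\,(\|\Delta_g\|+\|\Delta_\gamma\|).$$
Here $\sqrt\lambda\|\Delta_\gamma\|=O_p(t\iota_n)$ by (15). Apply (12) and (15), and maximize over $\mathbf b$. This gives
$$C\sqrt{\lambda/m}\,\|\Delta_g\|\ge\Big\|\frac1N\sum_i(\sigma_i-\sigma_i')W_i\Big\|-O_p(t\iota_n).\tag{17}$$

*Step 4: the sums are not small.* Both $V_i$ and $W_i$ have the form $\operatorname{ave}_\tau H_\tau$ for a symmetric kernel $H$. We claim that, for a sufficiently large constant $b$,
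$$\mathbb E_{\mathsf R}\|H\|^4\le C,\qquad\mathbb E_{\mathsf R}\|H\|^2\ge c.\tag{18}$$
The upper bound follows from (B2), because $v$, the residuals and $d\mathsf R/dP$ are bounded on $\mathcal B$.

For the lower bound, first consider $V_i$. Under $P$, neither $\mathbf c^\top\widetilde z$ nor $\langle x,\beta_h^0-\beta_g^0\rangle$ is constant. Their joint support thus contains two points that differ in both coordinates. So the kernel is nonzero with positive probability under $P^{\otimes2}$, and also under $\mathsf R^{\otimes2}$ for large $b$.

Now consider $W_i$. Under $P^{\otimes2}$ we have $R_{i\tau g}=\epsilon_{i\tau}$, which has no atoms. Let $\Omega$ be the event that both observations lie in $\mathcal B$ and $|\epsilon_{i\tau}|\ge1/b$. Its probability tends to one as $b\to\infty$. By (B2) and the Cauchy–Schwarz inequality, for large $b$,
$$\mathbb E_P\big(\langle x_{i\tau},\phi_k\rangle^21_\Omega\big)\ge\kappa_k/2\quad\text{for all }k.$$
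Since $d\mathsf R/dP$ is bounded below on $\mathcal B$ and $|\mathcal K|\asymp m$, (18) follows.

Under $\mathsf R^{\otimes T}$, each $\mathbb E\langle H_\tau,H_{\tau'}\rangle$ is nonnegative, because it is the second moment of the conditional mean of $H$ given the shared observations. Keeping only the terms $\tau=\tau'$ gives $\mathbb E\|\operatorname{ave}_\tau H_\tau\|^2\ge cT^{-2}$. The fourth moment is at most $C$. Both bounds persist under $\bar{\mathsf R}$, by the Cauchy–Schwarz inequality and the exponential bound on $\mathsf R^{\otimes T}(\mathcal E^c)$.

Let $Z$ be either $\sum_i(\sigma_i-\sigma_i')V_i$ or $\sum_i(\sigma_i-\sigma_i')W_i$. Since $N\varpi/T^4\to\infty$, eventually
$$\mathbb E\|Z\|^2\ge cN\varpi T^{-2},\qquad\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2+CN\varpi\le4(\mathbb E\|Z\|^2)^2.$$
The Paley–Zygmund inequality gives $\mathbb P(\|Z\|^2\ge\mathbb E\|Z\|^2/2)\ge1/16$. On that event, $\|Z\|/N\ge ct/T$.

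Because $T\iota_n\to0$, the remainders in (16) and (17) are negligible. Each of the events
$$\|\Delta_\gamma\|\ge c(\varpi/T)^{1/2}n^{-1/2},\qquad\|\Delta_g\|\ge c(\varpi/T)^{1/2}r_n$$
thus has probability at least $1/16-o(1)$.

On either event, any estimator of that component is at least half the displayed distance from one of the two oracles. The two oracles have the same joint law with the data. So the estimator is that far from the true oracle with probability at least $1/32-o(1)$, averaged over $\sigma$. The same bound then holds for some value of $\sigma$.

Finally, $c(\varpi/T)^{1/2}/2$ eventually exceeds $e^{-JT/2}$ in case (i), and it is a positive constant in case (ii). ∎
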